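# A short proof of dynamical typicality for embedded quantum systems under a Poincaré-type hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum system is coupled to a finite environment by a random interaction. Ithier and Benaych-Georges deduced from a Poincaré inequality for the interaction that the reduced density matrix is self-averaging. We obtain their bound, with the same constant, from a Lipschitz estimate and Parseval's identity. The Hamiltonians of system and environment and the initial state are arbitrary, and only a variance bound for Lipschitz functions of the interaction is assumed. We verify this assumption, with explicit constants, for randomly rotated matrices and for band matrices whose independent entries satisfy Poincaré inequalities. Counterexamples show that, in both families, fixing the mean square strength of the interaction is not enough for self-averaging.

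---

A small system in contact with a large one behaves reproducibly, even though their coupling is never known in detail. *Typicality* results explain this by showing that almost every choice of the unknown data leads to nearly the same prediction. Canonical typicality takes the global state as the unknown [1,2]. To obtain information on the dynamics, one can instead randomize the interaction.

Lebowitz, Lytova and Pastur did so for a two level system with a Gaussian coupling [3, Theorem 2.1]. Ithier and Benaych-Georges treated an arbitrary system and wider classes of interactions [4]. Both proofs differentiate the evolution with respect to the entries of the interaction, sum the squared derivatives, and apply a Poincaré inequality. For randomly rotated interactions, Ref. [4] draws that inequality from Ricci curvature bounds.

In this Letter, the computation of the gradient is removed. The expectation of an observable with outcomes $\pm1$ is a Lipschitz function of the interaction, and in every dimension there is an orthogonal basis of such observables. These two facts give the theorem. Curvature is not needed either, since the commutation relations of angular momentum suffice for rotated interactions.

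The ingredients have precedents. The closest is the "Method II" of Popescu, Short and Winter [1], who expand the reduced state of a random *vector* in a basis of non-Hermitian unitaries and apply concentration to each coefficient. We carry this idea over to random interactions and use instead the phase-point operators of the discrete Wigner function [5,6]. These are both unitary and Hermitian, which preserves the constant. Lipschitz concentration in random couplings is used, for instance, in Ref. [7], and bounding a sensitivity by a spectral width is standard in quantum metrology [8].

***Model.***— The system and the environment have Hilbert spaces of dimensions $d_s$ and $d_e$, with $N=d_sd_e\ge2$. Fix a Hermitian $H_0$ (for instance $H_s+H_e$), a pure or mixed global state $\varrho(0)$, and $\tau=t/\hbar\ge0$. For a Hermitian interaction $W$, set

$$
V_W=e^{-i\tau(H_0+W)},\qquad \varrho_s(W)=\operatorname{Tr}_e\big[V_W\varrho(0)V_W^\dagger\big].
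$$

We write $\|A\|_2^2=\operatorname{Tr}AA^\dagger$, and $\|A\|_\infty$ for the operator norm. Lipschitz constants always refer to $\|\cdot\|_2$. When $W$ is random, its strength and the fluctuation to be bounded are

$$
\sigma_w^2=\frac1N\,\mathbb E\operatorname{Tr}W^2,\qquad \sigma_\varrho^2=\mathbb E\,\|\varrho_s-\mathbb E\varrho_s\|_2^2 .
$$

Adding a scalar to $W$ leaves $\varrho_s$ unchanged, so $W$ need not be centered. Two families of interactions are considered in Ref. [4].

- **Wigner band random matrices (WBRM).** Here $W_{jk}=a_{jk}Y_{jk}$, with a deterministic symmetric profile $0\le a_{jk}\le1$ and a Hermitian $Y$ whose entries are independent for $j\le k$. As in the supplement of Ref. [4], the entries obey Poincaré inequalities. Precisely, $Y_{jj}$ and $\sqrt2\,Y_{jk}$ ($j<k$), viewed in $\mathbb R$ or $\mathbb R^2$, have Poincaré constant $mN$ for some $m>0$, in the sense recalled below.
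- **Randomly rotated matrices (RRM).** Here $W=UDU^\dagger$, with $D$ real, diagonal and fixed. The matrix $U$ is Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$).

***Concentration of measure.***— A law has Poincaré constant $C$ if $\operatorname{Var}g\le C^{-1}\,\mathbb E\|\nabla g\|^2$ for all smooth real $g$. We need only the following consequence:

$$
\operatorname{Var}g(W)\le \frac{\ell^2}{C}\quad\text{for every smooth, real, $\ell$-Lipschitz } g. \tag{1}
$$

Section 2 of the Supplementary Material establishes (1) with

$$
C=mN\quad\text{(WBRM)},\qquad C=\frac{\beta N}{4\|D\|_\infty^2}\quad\text{(RRM)}. \tag{2}
$$

***Main result.***—

**Theorem.** *If the law of $W$ satisfies (1), then for all $H_0$, $\varrho(0)$ and $\tau$,*

$$
\sigma_\varrho^2\le\frac{2\tau^2d_s}{C}. \tag{3}
$$

*In particular, under the premise $C\ge N/(2\sigma_w^2)$ of Ref. [4],*

$$
\sigma_\varrho^2\le\frac{4\sigma_w^2t^2}{\hbar^2}\,\frac1{d_e}. \tag{4}
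$$

*Proof.* We use two deterministic facts, each proved in a few lines in Supp. Mat. Sec. 1.

**(A)** If $R$ is Hermitian and $\|R\|_\infty\le1$, then $g_R(W)=\operatorname{Tr}[R\,\varrho_s(W)]$ is $\sqrt2\,\tau$-Lipschitz.

**(B)** The $d_s\times d_s$ matrices have an orthogonal basis $\mathcal B$ of Hermitian unitaries.

The basis has $d_s^2$ elements, each with $\|R\|_2^2=d_s$. Parseval's identity, followed by (1) and (A), gives

$$
\sigma_\varrho^2=\frac1{d_s}\sum_{R\in\mathcal B}\operatorname{Var}g_R\ \le\ \frac1{d_s}\cdot d_s^2\cdot\frac{2\tau^2}{C}.\qquad\blacksquare \tag{5}
$$

The gradient estimate of Ref. [4] was not used, but it follows in the same way:

$$
\|\nabla\varrho_s\|^2=\frac1{d_s}\sum_{R\in\mathcal B}\|\nabla g_R\|^2\le2\tau^2d_s .
$$

Inserting the constants (2) in (3) yields

$$
\sigma_\varrho^2\le\frac{2\tau^2}{m\,d_e}\quad\text{(WBRM)},\qquad
\sigma_\varrho^2\le\frac{8\|D\|_\infty^2\tau^2}{\beta\,d_e}\quad\text{(RRM)}. \tag{6}
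$$

If $Y$ is centered Gaussian, with $\mathbb E|Y_{jk}|^2\le\sigma^2/N$ off the diagonal and $\mathbb EY_{jj}^2\le2\sigma^2/N$, one can take $m=1/(2\sigma^2)$. The first bound is then $4\sigma^2\tau^2/d_e$ for every profile. For the Gaussian orthogonal and unitary ensembles one can take $\sigma=\sigma_w$, which gives exactly (4). For unitary RRM, the second bound is (4) with $\|D\|_\infty$ in place of $\sigma_w$.

Reference [4] asserts $C\ge N/(2\sigma_w^2)$, and hence (4), for both families without further restriction. **In that generality (4) is false, even with a larger constant.** Supp. Mat. Sec. 3 gives a band ensemble and a rotated ensemble with $\sigma_w\le1$ for which $\sigma_\varrho$ does not tend to zero at $\tau=1$. Equation (6) is the corrected statement. Its scale is set by $Y$ before the profile is applied, or by the operator norm of $D$.

When $H_0$ is bounded, rotated interactions are self-averaging with no condition on $D$. Supp. Mat. Sec. 2 also shows that

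$$
\sigma_\varrho^2\le\frac{16\,(1+\tau\|H_0\|_\infty)^2}{\beta\,d_e}\qquad\text{(RRM, any $D$)}. \tag{7}
$$

At fixed time, RRM dynamics is therefore typical whenever $\min(\|D\|_\infty,\|H_0\|_\infty)=o(\sqrt{d_e})$. In the counterexample both norms are of order $\sqrt{d_e}$, so this threshold is sharp.

***Possible experimental test.***— Every term of the sum in (5) is measurable. For a qubit, $\mathcal B$ consists of the identity and, up to sign, the Pauli matrices. Under (1), each component of the Bloch vector has variance at most $2\tau^2/C$ across realizations of the coupling.

***Discussion and Summary.***— The proof separates three roles. The dynamics enters only through (A), the dimension of the system only through (B), and the randomness only through (1). No matrix element of the evolved state is computed, and mixed states need no separate treatment. To handle another ensemble, it is enough to bound the variance of its Lipschitz functions.

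We do not decide whether (4) holds for particular spectra $D$, such as a semicircular one, for which (6) has a larger constant. As in Refs. [3,4], the bounds grow like $t^2$ and give no information at arbitrarily long times.

---

# Supplementary Material

Section 1 completes the proof of the Theorem. Section 2 checks its hypothesis for the two families. Section 3 contains the counterexamples and is not used in any of the bounds.

## 1. The Lipschitz bound and the basis of observables

**Proof of (A).** Put $H=H_0+W$ and $H'=H_0+W'$. The $s$-derivative of $e^{-i(\tau-s)H}e^{-isH'}$ has operator norm $\|H-H'\|_\infty$. Integrating over $[0,\tau]$ gives

$$
\|e^{-i\tau H}-e^{-i\tau H'}\|_\infty\le\tau\|H-H'\|_\infty. \tag{S1}
$$

Now $g_R(W)$ is the expectation of $V_W^\dagger(R\otimes1)V_W$ in the state $\varrho(0)$. Therefore

$$
|g_R(W)-g_R(W')|\le2\|V_W-V_{W'}\|_\infty\le2\tau\|W-W'\|_\infty. \tag{S2}
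$$

Let $\mu_+$ and $\mu_-$ be the largest and smallest eigenvalues of $W-W'$. Adding the scalar $(\mu_++\mu_-)/2$ to $W'$ leaves the left side unchanged and turns the right side into $\tau(\mu_+-\mu_-)$. Finally,

$$
(\mu_+-\mu_-)^2\le2(\mu_+^2+\mu_-^2)\le2\|W-W'\|_2^2.\qquad\blacksquare
$$

**Proof of (B).** Label an orthonormal basis by the integers $x$ modulo $d=d_s$. For $0\le q,p<d$, define the phase-point operator [5,6]

$$
R_{qp}|x\rangle=e^{i\pi p(2x-q)/d}\,|q-x\rangle .
$$

It is unitary. Replacing $x$ by $q-x$ inverts the phase, so $R_{qp}^2=1$ and $R_{qp}$ is also Hermitian. These $d^2$ operators are orthogonal, because

$$
\operatorname{Tr}\big(R_{qp}^\dagger R_{q'p'}\big)=\delta_{qq'}\sum_xe^{i\pi(p'-p)(2x-q)/d}=d\,\delta_{qq'}\delta_{pp'}.\qquad\blacksquare
$$

## 2. Concentration constants for the two families of interactions

### Wigner band random matrices

This case uses the same two textbook facts as Ref. [4]; see Ref. [9].

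- A product of laws with Poincaré constant $C$ has Poincaré constant $C$.
- A centered Gaussian vector whose covariance is at most $v$ times the identity has Poincaré constant $1/v$.

The variables $Y_{jj}$ and $\sqrt2\,Y_{jk}$ are orthonormal coordinates for $\|\cdot\|_2$, so the first fact gives (1) for $Y$ with $C=mN$. The map $Y\mapsto W$ is a linear contraction, so (1) holds for $W$ with the same constant. In the Gaussian case of the main text, the second fact applies with $v=2\sigma^2/N$ and gives $m=1/(2\sigma^2)$.

### Randomly rotated matrices

Let $G=SO(N)$ if $\beta=1$ and $G=U(N)$ if $\beta=2$. Changing the sign of a column of $U$ does not change $W$, so $O(N)$ and $SO(N)$ define the same ensemble.

The next lemma is a classical spectral gap. Its proof is an elementary form of the usual highest weight computation.

**Lemma.** *Let $F:G\to\mathbb R$ be smooth and $\ell$-Lipschitz, with $F(UT)=F(U)$ for every diagonal $T\in G$. Then $\operatorname{Var}F\le\ell^2/(\beta N)$ under the Haar measure.*

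*Proof.* For Hermitian $X$ with $iX$ in the Lie algebra of $G$, set

$$
\hat XF(U)=-i\,\partial_\theta F(Ue^{i\theta X})\big|_{\theta=0}.
$$

These operators are symmetric in $L^2(G)$ and obey the same commutation relations as the matrices $X$. The Laplacian is $L=\sum_X\hat X^2$, summed over an orthonormal basis. It commutes with right translations, its kernel consists of the constants, and $\langle F,LF\rangle=\mathbb E\|\nabla F\|^2\le\ell^2$.

Expand $F$ in the eigenspaces of $L$. It suffices to show that any nonzero component $F_\lambda$ with $\lambda>0$ has $\lambda\ge\beta N$.

Write $E_{jk}$ for the matrix units, and put

$$
J_{jk}=-i(E_{jk}-E_{kj}),\qquad S_{jk}=E_{jk}+E_{kj},\qquad Z=E_{11}-E_{22}.
$$

The function $F_\lambda$ is nonconstant and inherits the invariance of $F$. Plane rotations and diagonal matrices generate $G$, so $\hat J_{jk}F_\lambda\ne0$ for some pair, say $(1,2)$.

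Since $e^{i\pi J_{12}}$ is diagonal, $\theta\mapsto F_\lambda(Ue^{i\theta J_{12}})$ has period $\pi$. Hence, for some even $n\neq0$, its Fourier coefficient $\Phi(U)$ along $e^{in\theta}$ is not identically zero. After normalization in $L^2(G)$,

$$
\|\Phi\|=1,\qquad L\Phi=\lambda\Phi,\qquad \hat J_{12}\Phi=n\Phi,\qquad |n|\ge2 .
$$

Whenever $[X,X']=icJ_{12}$ with $c>0$, expanding $\|(\hat X\pm i\hat X')\Phi\|^2\ge0$ gives the uncertainty relation

$$
\|\hat X\Phi\|^2+\|\hat X'\Phi\|^2\ge c\,|n| .
$$

Apply it to the $N-2$ pairs $(J_{1k},J_{2k})$ with $k\ge3$, for which $c=1$. If $\beta=2$, apply it also to the $N-2$ pairs $(S_{1k},S_{2k})$, for which $c=1$, and to $(Z,S_{12})$, for which $c=2$. These matrices, together with $J_{12}$, are mutually orthogonal and have squared norm $2$. Summing,

$$
2\lambda\ \ge\ n^2+(\beta N-2)|n|\ \ge\ 2\beta N.\qquad\blacksquare
$$

The map $U\mapsto UDU^\dagger$ is $2\|D\|_\infty$-Lipschitz. The Lemma applied to $F(U)=g(UDU^\dagger)$ therefore gives the second constant in (2).

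To obtain (7), write

$$
V_{UDU^\dagger}=U\,e^{-i\tau(U^\dagger H_0U+D)}\,U^\dagger .
$$

By (S1), replacing $U$ by $U'$ changes this operator by at most $2(1+\tau\|H_0\|_\infty)\|U-U'\|_2$ in operator norm. By the first inequality of (S2), $U\mapsto g_R(UDU^\dagger)$ is then $4(1+\tau\|H_0\|_\infty)$-Lipschitz. The Lemma and the identity in (5) give (7).

## 3. The strength $\sigma_w$ alone does not control the fluctuations

In the first two examples $d_s=2$, and $e$ is a basis vector of the environment.

### A narrow band

Take $H_0=0$ and $W$ diagonal with independent standard Gaussian entries, so that $\sigma_w=1$. Start from $2^{-1/2}(|0\rangle+|1\rangle)\otimes e$. The diagonal of $\varrho_s$ is constant, and its off-diagonal entry is $\tfrac12e^{-i\tau(\xi-\xi')}$, where $\xi$ and $\xi'$ are two diagonal entries of $W$. Thus, for every $d_e$,

$$
\sigma_\varrho^2=\tfrac12\big(1-e^{-2\tau^2}\big).
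$$

### A rotated matrix with one large eigenvalue

Let $u$ be a uniformly random unit vector in $\mathbb R^N$ or $\mathbb C^N$, and let $P=1\otimes ee^\dagger$. Take

$$
H_0=\sqrt N\,P,\qquad W=\sqrt N\Big(uu^\dagger-\frac1N\Big),\qquad\tau=1,
$$

with initial vector $|0\rangle\otimes e$. Here $H_0$ acts on the environment only, and $W$ is a traceless RRM with $\sigma_w^2=1-1/N$.

Write $Pu=\varepsilon x$, where $\varepsilon>0$ and $x=v\otimes e$ is a unit vector. Up to a phase, the evolution is $e^{-i\sqrt NK}$ with $K=P+uu^\dagger-1$. Since $\langle u,x\rangle=\varepsilon$,

$$
Kx=\varepsilon u,\qquad Ku=\varepsilon x,\qquad K(v^\perp\otimes e)=0 .
$$

With $r=\varepsilon\sqrt N$, the evolved vector is therefore, up to that phase,

$$
|0\rangle\otimes e+\bar v_0\big[(\cos r-1)\,x-i\sin r\;u\big].
$$

Represent $u$ as a normalized Gaussian vector and let $N\to\infty$. Then $rv$ converges in law to a standard Gaussian vector of $\mathbb R^2$ or $\mathbb C^2$. In probability, $\varepsilon\to0$ and the weight of $u$ on the system level $|1\rangle$ tends to $\tfrac12$. Consequently $\langle1|\varrho_s|1\rangle$ converges in law to

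$$
|v_0|^2\Big[\,|v_1|^2(1-\cos r)^2+\tfrac12\sin^2r\,\Big],
$$

where $r$ and $v$ are now the length and direction of that Gaussian vector.

This is a continuous nonconstant function of a vector with full support, so it has positive variance. Populations lie in $[0,1]$, so their variances converge too. Hence $\liminf_{N\to\infty}\sigma_\varrho^2>0$, whereas the right side of (4) tends to zero.

### The factor $1/\beta$

For orthogonal rotations, the Poincaré constant asserted in Ref. [4] fails even when $\|D\|_\infty=\sigma_w$. Let $D$ have eigenvalues $\pm1$ in equal numbers, and take $g=W_{11}$. The variable $(1+g)/2$ has the law $\mathrm{Beta}(N/4,N/4)$, so $\operatorname{Var}g=2/(N+2)$.

The tangent space of the ensemble at $W$ consists of the symmetric matrices that anticommute with $W$. The gradient of $g$ along the ensemble is thus $\tfrac12(E_{11}-WE_{11}W)$, with mean squared norm

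$$
\tfrac12\big(1-\mathbb EW_{11}^2\big)=\frac{N}{2(N+2)} .
$$

The Poincaré constant of this manifold is therefore at most $N/4$, which is the value in (2).
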